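# Exact LMI relaxations of polynomial order for linearly constrained nonconvex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of an arbitrary quadratic function over a polytope given by $m$ linear inequalities, possibly with 0-1 or complementarity constraints. We strengthen Lasserre's LMI relaxations with products of the constraints and with linear cuts expressing that the criterion is at most $\gamma$. At order $O(m^{15}\log^2 m)$, whatever the coefficients, the relaxation is feasible if and only if $\gamma$ is at least the global minimum. An order linear in $m$ is necessary. The result follows from a polynomial degree bound in Hilbert's 17th problem for even quartic forms, that is, for copositive matrices. Programs with several general quadratic constraints are not covered.

## 1 Introduction

This paper is concerned with the problem

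$$\mathbb P:\quad p^*:=\min_{x\in\mathbb R^n}\{g_0(x)\mid g_k(x)\ge0,\ k=1,\dots,m;\ \ g_k(x)g_l(x)=0,\ (k,l)\in E\},\tag{1}$$

where $g_0$ is quadratic, $g_1,\dots,g_m$ are affine, and $E$ is a possibly empty set of pairs. It includes indefinite quadratic programming, mixed 0-1 quadratic programming and linear complementarity problems.

Lasserre [8] introduced a family $\{\mathbb Q_i\}$ of LMI relaxations for quadratic programs, proved its convergence under Putinar's condition, and observed that it is often exact at a low order. For pure 0-1 programs, an order linear in $n$ always suffices [9]. With continuous variables the picture is different. Finite convergence is generic [13], but it can fail for a quadratic function on a simplex [10], where deciding it is NP-hard [19]. Bounds such as those of [15] and [3] depend on a positivity margin and blow up as the margin tends to zero.

One may instead adjoin the constraint $g_0\le\gamma$ and look for a Positivstellensatz refutation, as proposed by Parrilo [14]. A degree bound independent of the coefficients then exists. To our knowledge, the best published bound that covers (1) is the tower of five exponentials of Lombardi, Perrucci and Roy [12]. In the other direction, there are linear lower bounds [7], [2].

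We prove that for (1), over a polytope, an order **polynomial in $m$** suffices (Theorem 3.6). No genericity, constraint qualification or second-order condition is needed. We also obtain a necessary and sufficient global optimality condition with multipliers of polynomial degree, for $E=\emptyset$ and any polyhedron with nonempty interior (Theorem 3.7).

Both results come from Theorem 3.4. For every copositive matrix $A$ of order $N$, there is a nonzero form $\sigma$ with nonnegative coefficients, of degree $O(N^{15}\log^2N)$, such that

$$\sigma(x_1^2,\dots,x_N^2)\sum_{a,b}A_{ab}x_a^2x_b^2$$

is a sum of squares. The multiplier has to depend on $A$. In particular, for $N\ge6$ there are copositive matrices for which no power of $\sum_a x_a^2$ works [11]. For the link between (1) and copositivity, see Burer [5].

The proof has two parts. First, we round a truncated moment sequence to a point of the orthant that reproduces prescribed ratios of monomials, however badly scaled they are. Reweighting moment sequences to make them concentrate is an idea of Barak, Kothari and Steurer [1]. Second, we show that if a copositive matrix is not positive semidefinite, then at every positive point some Schur complement is positive with an inverse polynomial *relative* margin. Schur complements are classical in copositivity tests [18]. What we add is a margin that does not depend on the matrix.

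## 2 Notation, Definitions and Preliminaries

Let $\mathbb K:=\{x\mid g_k(x)\ge0,\ k=1,\dots,m\}$. We assume that $\mathbb P$ is feasible and that none of $g_1,\dots,g_m$ is identically zero. Write $g^\alpha=\prod_{k\geq 1} g_k^{\alpha_k}$ for $\alpha\in\mathbb N^m$, and $g_J=\prod_{k\in J}g_k$ for $J\subseteq\{1,\dots,m\}$. Let $\mathcal T_d$ be the convex cone generated by the polynomials $g_Jp^2$ with $|J|+2\deg p\le d$.

A sequence $y=\{y_\beta\}$ defines the functional $L_y(x^\beta)=y_\beta$. The localizing matrix $M_r(\theta y)$ is the matrix of the quadratic form $p\mapsto L_y(\theta p^2)$ on polynomials of degree at most $r$.

A symmetric matrix $A$ of order $N$ is *copositive* if $q_A(z):=z'Az\ge0$ for all $z\ge0$. It is *strictly copositive* if the inequality is strict for $z\ne0$. Let $\mathcal C_d$ be the convex cone generated by the forms $z^\alpha p(z)^2$ of degree $d$.

The cone $\mathcal C_d$ is the linear image of a product of positive semidefinite (psd) cones. No nonzero element of that product is mapped to zero, since every summand is nonnegative on the open orthant. Hence $\mathcal C_d$ is closed. Likewise, $\mathcal T_d$ is closed when $\mathbb K$ has nonempty interior.

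A *term* is a monomial with a positive coefficient. Put $\Delta_d:=\{\alpha\in\mathbb N^N\mid |\alpha|=d\}$. We call a linear functional $L$ on forms of degree $d$ *log-convex* if

$$L(z^\alpha)>0,\qquad L(z^\alpha)^2\le L(z^{\alpha+\beta})\,L(z^{\alpha-\beta})\qquad(\alpha,\ \alpha\pm\beta\in\Delta_d).\tag{2}$$

The second inequality holds whenever $L\ge0$ on $\mathcal C_d$. To see this, apply $L$ to $z^{\alpha-\beta^+-\beta^-}(z^{\beta^+}-tz^{\beta^-})^2$ for $t\in\mathbb R$, where $\beta^\pm$ are the positive and negative parts of $\beta$.

Condition (2) only concerns midpoints, but it provides a subgradient for long enough steps. The midpoint argument below is essentially that of Powers and Reznick [16].

**Lemma 2.1** *Let $F:\Delta_d\to\mathbb R$ satisfy $2F(\alpha)\le F(\alpha+\beta)+F(\alpha-\beta)$ whenever the three points are in $\Delta_d$. Let $R=2N$ and $\alpha\in\Delta_d$. Then there is $\xi\in\mathbb R^N$ such that*

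$$R\,\xi'\beta\le F(\alpha+R\beta)-F(\alpha)\quad\text{for all }\beta\in\mathbb Z^N\text{ with }\alpha+R\beta\in\Delta_d.$$

**Proof:** Suppose not. By Farkas' lemma, $\alpha$ is a convex combination $\sum_i\lambda_iv_i$ of points $v_i=\alpha+R\beta_i\in\Delta_d$ with $\sum_i\lambda_iF(v_i)<F(\alpha)$. Taking a basic solution, we may assume that the $v_i$ are affinely independent, so that there are at most $N$ of them. Let $\Sigma$ be their convex hull, and let $h$ be the affine function on $\Sigma$ that equals $F$ at the vertices.

The maximum of $F-h$ over the integer points of $\Sigma$ is positive. Choose a maximizer $v=\sum_i\mu_iv_i$ of largest Euclidean norm. It is not a vertex.

If two weights $\mu_i,\mu_k$ are at least $1/R$, then $v\pm(\beta_i-\beta_k)\in\Sigma$. Otherwise some $\mu_i\ge1-(N-1)/R>1/2$, and then both $v_i$ and $2v-v_i$ are in $\Sigma$. In either case $v$ is the midpoint of two distinct integer points of $\Sigma$. Both must be maximizers, and one has larger norm than $v$, a contradiction. ∎

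For an $N\times N$ matrix $C$, let $C_{IJ}$ be the submatrix with rows $I$ and columns $J$. Let $s_1(C)\ge s_2(C)\ge\dots$ be the singular values. Let $D_j(C)$ be the largest modulus of a minor of order $j$, with $D_0=1$. We need a form of the maximal volume principle of Goreinov and Tyrtyshnikov [6].

**Lemma 2.2** *Let $1\le j\le\operatorname{rank}C$. Then $D_j(C)\le Ns_j(C)D_{j-1}(C)$. Moreover, if $|I|=|J|=j$ and $|\det C_{IJ}|\ge D_j(C)/\kappa$, then*

$$s_j(C_{IJ})\ge s_j(C)/(\kappa N^2).$$

**Proof:** Put $\rho=D_j(C)/D_{j-1}(C)$. By Cramer's rule the entries of $C_{IJ}^{-1}$ have modulus at most $\kappa/\rho$, so $s_j(C_{IJ})\ge\rho/(\kappa N)$. Taking $\kappa=1$ and using $s_j(C)\ge s_j(C_{IJ})$ gives the first claim.

Next, let $C_{UV}$ realize $D_{j-1}(C)$. The matrix $C_{\cdot V}C_{UV}^{-1}C_{U\cdot}$, read as zero if $j=1$, has rank $j-1$. Each nonzero entry of its difference with $C$ is, up to sign, a minor of order $j$ divided by $\det C_{UV}$. Hence $s_j(C)\le N\rho$, and the second claim follows. ∎

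## 3 A family of exact LMI relaxations

For $i=1,2,\dots$ and $\gamma\in\mathbb R$, consider the following system in the unknowns $\{y_\beta\}_{|\beta|\le2i}$, with $y_0=1$:

$$\mathbb S_i(\gamma)\ \left\{\begin{array}{ll}M_{\lfloor i-|J|/2\rfloor}(g_Jy)\succeq0,&|J|\le2i,\\[2pt] L_y(g^\alpha g_kg_l)=0,&|\alpha|\le2i-2,\ (k,l)\in E,\\[2pt] L_y\big(g^\alpha(\gamma-g_0)\big)\ge0,&|\alpha|\le2i-2.\end{array}\right.\tag{3}$$

For fixed $\gamma$ this is an LMI system. Its last line consists of linear cuts, formed by multiplying constraints as in Sherali and Tuncbilek [17]. Let $\gamma_i:=\inf\{\gamma\mid\mathbb S_i(\gamma)\text{ is feasible}\}$.

**Proposition 3.1** *Feasibility of $\mathbb S_i(\gamma)$ is preserved when $\gamma$ increases, and it holds for $\gamma\ge p^*$ when the minimum is attained. Moreover, $\gamma_i\le\gamma_{i+1}\le p^*$.*

**Proof:** The first line of (3) gives $L_y(g^\alpha)\ge0$, whence the monotonicity in $\gamma$. If $x$ is feasible for $\mathbb P$, then $y_\beta=x^\beta$ solves $\mathbb S_i(g_0(x))$. Finally, truncating a solution of $\mathbb S_{i+1}(\gamma)$ gives a solution of $\mathbb S_i(\gamma)$. ∎

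Thus $\gamma_i$ can be located by bisection. To show that it equals $p^*$ we use two intermediate results. In the first, the degree depends neither on the coefficients of the terms nor on the size of the families.

**Proposition 3.2** *Let $0<\eta\le1/8$, let $M\ge1$, and let $S$ be an even integer with*

$$S\ge10MN\eta^{-1}\log^2(1/\eta).$$

*For $j=1,\dots,r$, let $\mathcal G_j$ be a nonempty finite family of terms of degree $d_j$. Let $L$ be log-convex on forms of degree $d=S\sum_jd_j$. Then there are $w_j\in\mathcal G_j$ with the following property.*

*For every list of at most $M$ ratios $t_l=u_l/w_{j(l)}$ with $u_l\in\mathcal G_{j(l)}$, there are a term $\omega$ of degree $d$, divisible by each $w_j$, and a point $\zeta>0$, such that*

$$u(\zeta)\le2w_j(\zeta)\quad\text{for all }j\text{ and all }u\in\mathcal G_j,\tag{4}$$

$$\left|\frac{L(\omega t_l)}{L(\omega)}-t_l(\zeta)\right|\le\eta\quad\text{for all }l.\tag{5}$$

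**Proof:** *Choice of the $w_j$.* Call a product *admissible* if it has exactly $S$ factors from each $\mathcal G_j$, repetitions allowed. Among the admissible products that maximize $L$, take one whose vector of multiplicities has largest Euclidean norm.

Suppose that it contains two different members $u,u'$ of one family. Multiplying it by $u/u'$ and by $u'/u$ gives two admissible products. By (2) both are maximizers, and one has a multiplicity vector of larger norm, which is impossible. So the chosen product has the form $W=\prod_jw_j^S$. Rescale $L$ so that $L(W)=1$. Then $L\le1$ on all admissible products.

*Choice of $\omega$.* Put

$$R=2N,\qquad b=\frac{\eta}{4R},\qquad H=3R+\left\lceil b^{-1}\log(1/\eta)\right\rceil.$$

Then $2\le bH\le1.1\log(1/\eta)$, and therefore

$$2MH\le MbH^2\le S.\tag{6}$$

For integers $0\le k_l\le H$, the product $\omega_k=W\prod_lt_l^{k_l}$ is admissible and contains each $w_j$ at least $S/2$ times. Choose $k$ to maximize

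$$\log L(\omega_k)+b\sum_lk_l(H-k_l),\tag{7}$$

and set $\omega=\omega_k$. Comparison with $k=0$ gives $\log L(\omega)\ge-MbH^2/4\ge-S/4$.

*Choice of $\zeta$.* Let $t$ be a ratio of two terms of equal degree such that $\omega t^R$ is a polynomial. Put

$$\langle t\rangle:=\frac{L(\omega t)}{L(\omega)},\qquad\|t\|:=\left(\frac{L(\omega t^R)}{L(\omega)}\right)^{1/R}.$$

Apply Lemma 2.1 to $F(\alpha)=\log L(z^\alpha)$ at the exponent of $\omega$, and set $\zeta_a=e^{\xi_a}$. Then $t(\zeta)\le\|t\|$ for every such $t$.

By (2), the sequence $f(s)=\log(L(\omega t^s)/L(\omega))$ is convex, with $f(0)=0$. Hence also $\langle t\rangle\le\|t\|$. If $\omega t^{-R}$ is a polynomial too, the same two arguments give

$$t(\zeta),\ \langle t\rangle\ \in\ \big[\,\|1/t\|^{-1},\ \|t\|\,\big].\tag{8}$$

*Proof of (4).* Let $t=u/w_j$ with $u\in\mathcal G_j$. The product $\omega t^{S/2}$ is admissible, so $f(S/2)\le S/4$. As $R\le S/2$, convexity gives $f(R)\le R/2$. Thus $t(\zeta)\le\|t\|\le e^{1/2}<2$.

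*Proof of (5).* Changing $k_l$ by $\pm R$ in (7) shows that

$$\log\|t_l\|\le-b(H-2k_l-R)\quad\text{if }k_l\le H-R,\tag{9}$$

$$\log\|1/t_l\|\le b(H-2k_l+R)\quad\text{if }k_l\ge R.\tag{10}$$

Recall that $b(H-3R)\ge\log(1/\eta)$. There are three cases.

- If $k_l<R$, then (9) gives $\|t_l\|\le\eta$. So $\langle t_l\rangle$ and $t_l(\zeta)$ both lie in $(0,\eta]$.
- If $k_l>H-R$, then (10) gives $\|1/t_l\|\le\eta$. This contradicts (8), since $\|t_l\|<2$.
- Otherwise, (9) and (10) give $\|t_l\|\,\|1/t_l\|\le e^{2bR}$. The interval in (8) then has length at most $2(1-e^{-2bR})\le4bR=\eta$. ∎

Proposition 3.2 cannot be applied directly to the terms of $q_A$, because $q_A(\zeta)$ may be arbitrarily small compared with them. The next result removes this cancellation.

For $U\subsetneq\{1,\dots,N\}$ with $A_{UU}\succ0$, let $A/U$ be the Schur complement of $A_{UU}$. Write $z^U=\prod_{a\in U}z_a$ and put

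$$P_U(z):=\det(A_{UU})\,(z^U)^2\sum_{a,b\notin U}(A/U)_{ab}\,z_az_b.\tag{11}$$

The empty set is allowed, with $P_\emptyset=q_A$. We use three standard facts:

- The sum in (11) is the minimum of $q_A$ over the coordinates in $U$, the others being fixed.
- The difference between $q_A$ and that sum is a psd quadratic form.
- $\det(A_{UU})(A/U)_{ab}=\pm\det A_{U\cup\{a\},U\cup\{b\}}$.

**Proposition 3.3** *Let $A$ be copositive, not psd, and of rank $r$. Let $\zeta>0$ and $B=\operatorname{diag}(\zeta)A\operatorname{diag}(\zeta)$. For $j=1,\dots,r$, let $I_j,J_j$ be sets of size $j$ with $|\det B_{I_jJ_j}|\ge D_j(B)/2$. Put $I_0=\emptyset$ and*

$$\mathcal U:=\{I_j\mid0\le j<r\}\cup\{I_j\setminus\{a\}\mid1\le j<r,\ a\in I_j\}.\tag{12}$$

*Then some $U\in\mathcal U$ satisfies $A_{UU}\succ0$ and*

$$P_U(\zeta)\ge\frac{D_{|U|+1}(B)}{20000\,N^6}.\tag{13}$$

**Proof:** The matrix $B$ is copositive, and whenever $B_{UU}\succ0$,

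$$P_U(\zeta)=\det(B_{UU})\cdot\min\{u'Bu\mid u_a=1\text{ for }a\notin U\}.\tag{14}$$

Let $-\nu<0$ be the least eigenvalue of $B$, and let $j$ be the number of eigenvalues larger than $1000N^5\nu$. Then $j<r$ and $s_{j+1}(B)\le1000N^5\nu$. Write $I=I_j$. We first show that

$$B_{II}\succeq200N^3\nu\,\mathrm{Id},\qquad\det B_{II}\ge D_j(B)/5.\tag{15}$$

This is trivial for $j=0$, so let $j\ge1$ and $J=J_j$. Put $\widehat B=B+\nu\,\mathrm{Id}\succeq0$. Both $s_j(B)$ and $s_j(\widehat B)$ exceed $1000N^5\nu$.

Let $C$ be either of these two matrices, and consider a minor of $C$ of order $j$ and modulus at least $D_j(C)/5$. By Lemma 2.2, the singular values of the corresponding submatrix are all at least $200N^3\nu$. Passing to the other matrix changes each of them by at most $\nu$. The modulus of the minor is therefore multiplied by at least $(1-1/(200N^3))^N\ge0.99$.

In particular, each of $D_j(B)$ and $D_j(\widehat B)$ is at least $0.99$ times the other, and $|\det\widehat B_{IJ}|\ge0.49D_j(\widehat B)$. Since $\widehat B\succeq0$, we have $(\det\widehat B_{IJ})^2\le\det\widehat B_{II}\det\widehat B_{JJ}$. Hence $\det\widehat B_{II}\ge0.24D_j(\widehat B)$.

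It follows that $\widehat B_{II}\succeq200N^3\nu\,\mathrm{Id}$, so $B_{II}\succ0$. It also follows that $\det B_{II}\ge0.99^2\cdot0.24\,D_j(B)\ge D_j(B)/5$. One more use of Lemma 2.2 proves (15).

Now let $u^*$ be the minimizer in (14) for $U=I$. By Cramer's rule and (15), the entries of $B_{II}^{-1}B_{II^c}$ have modulus at most 5. Thus $|u_a^*|\le5N$ for all $a$, and

$$u^{*\prime}Bu^*\ge-25N^3\nu.\tag{16}$$

*Case 1: $u^*_a\ge1/2$ for all $a$.* Let $v$ be a unit eigenvector for $-\nu$. Both vectors $u^*\pm v/2$ are nonnegative. Adding their two copositivity inequalities gives $u^{*\prime}Bu^*\ge\nu/4$, so $P_I(\zeta)\ge\nu D_j(B)/20$. By Lemma 2.2, $D_{j+1}(B)\le1000N^6\nu D_j(B)$. Hence (13) holds with $U=I$.

*Case 2: $u_a^*<1/2$ for some $a$.* Then $a\in I$. Put $U=I\setminus\{a\}$ and

$$\pi:=\frac{\det B_{II}}{\det B_{UU}}=\frac1{(B_{II}^{-1})_{aa}}\ge200N^3\nu.$$

For $e$ supported on $I$ we have $(u^*+e)'B(u^*+e)=u^{*\prime}Bu^*+e'Be$. Minimizing subject to $e_a=1-u_a^*$ and using (16), we find that the minimum in (14) for $U$ is

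$$u^{*\prime}Bu^*+(1-u_a^*)^2\pi\ \ge\ \pi/4-25N^3\nu\ \ge\ \pi/8.$$

Hence $P_U(\zeta)\ge\det(B_{II})/8\ge D_j(B)/40$. As $|U|+1=j$, (13) holds. ∎

Let $S(N)$ be the least even integer allowed in Proposition 3.2 for $M=N^4$ and $\eta=1/(20000N^8)$. Put

$$d(N):=N(N+1)S(N)=O(N^{15}\log^2N).$$

**Theorem 3.4** *For every copositive matrix $A$ of order $N$, there is a nonzero form $\sigma$ of degree $d(N)-2$, with nonnegative coefficients, such that $\sigma q_A\in\mathcal C_{d(N)}$. If $A$ is strictly copositive, all the coefficients of $\sigma$ can be taken positive.*

**Proof:** If $A$ is psd, the first claim is clear. Otherwise let $r=\operatorname{rank}A$ and $d=r(r+1)S(N)$. It suffices to find $\sigma$ of degree $d-2$ with $\sigma q_A\in\mathcal C_d$, since we can then multiply by a power of $z_1$.

Suppose that there is none. Then the convex hull of the forms $z^\alpha q_A$, $|\alpha|=d-2$, is compact and disjoint from the closed cone $\mathcal C_d$. So there is a functional $L\ge0$ on $\mathcal C_d$ with

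$$L(z^\alpha q_A)<0\quad\text{for all }|\alpha|=d-2.\tag{17}$$

After adding a small multiple of the evaluation at $(1,\dots,1)$, we may assume that $L$ is log-convex.

For $j=1,\dots,r$, let $\mathcal G_j$ consist of the terms $|\det A_{IJ}|\,z^Iz^J$, one for each nonzero minor of order $j$. Proposition 3.2 provides terms $w_j$, corresponding to pairs $(I_j,J_j)$. These pairs determine the family $\mathcal U$ in (12), which has at most $N^2$ members.

As our list we take the ratios $u/w_{|U|+1}$, where $U\in\mathcal U$ and $u$ is the term of a nonzero minor with rows $U\cup\{a\}$ and columns $U\cup\{b\}$, for $a,b\notin U$. There are at most $N^4$ of them. Let $\omega$ and $\zeta$ be given by Proposition 3.2.

The values at $\zeta$ of the terms in $\mathcal G_j$ are the moduli of the nonzero minors of order $j$ of $B=\operatorname{diag}(\zeta)A\operatorname{diag}(\zeta)$. So (4) is exactly the hypothesis of Proposition 3.3. Let $U$ be the set it provides, and put $w=w_{|U|+1}$.

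By (11), $P_U/w$ is a signed sum of at most $N^2$ ratios from the list. Since $w(\zeta)\le D_{|U|+1}(B)$, (5) and (13) give

$$\frac{L(\omega P_U/w)}{L(\omega)}\ \ge\ \frac1{20000N^6}-N^2\eta\ =\ 0.$$

Now $\theta:=\det(A_{UU})(z^U)^2\omega/w$ is a term of degree $d-2$, and $\theta q_A-\omega P_U/w$ is $\theta$ times a psd quadratic form. Hence $L(\theta q_A)\ge0$, which contradicts (17).

Finally, let $A$ be strictly copositive. Put $V=\mathrm{Id}+\varepsilon\mathbf 1\mathbf 1'$. For small $\varepsilon>0$ the matrix $V^{-1}AV^{-1}$ is copositive. Apply the first claim to it and substitute $Vz$ for $z$. This substitution maps $\mathcal C_{d(N)}$ into itself, and turns every monomial into a form all of whose coefficients are positive. ∎

Substituting $z_a=x_a^2$ gives the statement on even quartic forms made in the introduction.

To return to $\mathbb P$, let $G:\mathbb R^{n+1}\to\mathbb R^{m+1}$ be the linear map with $G(1,x)=(1,g_1(x),\dots,g_m(x))$. From now on, $d=d(m+1)$.

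**Lemma 3.5** *Let $h$ be a quadratic form on $\mathbb R^{n+1}$ with $h(v)>0$ whenever $Gv\ge0$ and $v\neq0$. Then there is $\sigma=\sum_{|\alpha|\le d-2}c_\alpha g^\alpha$, with all $c_\alpha>0$, such that $\sigma(x)h(1,x)\in\mathcal T_d$.*

**Proof:** By compactness of the unit sphere, for large $\mu$ the form $\Phi(v,z)=h(v)+\mu\|z-Gv\|^2$ is positive whenever $z\ge0$ and $(v,z)\ne0$. In particular $\Phi(\cdot,0)$ is positive definite. So $\min_v\Phi(v,z)$ is a quadratic form $q_A(z)$, and $A$ is strictly copositive.

Taking $z=Gv$ shows that $h(v)-q_A(Gv)$ is psd. Apply Theorem 3.4 to $A$ and substitute $z=G(1,x)$. ∎

**Theorem 3.6** *Assume that $\mathbb K$ is compact, and let $2i\ge d(m+1)$. Then $\mathbb S_i(\gamma)$ is feasible if and only if $\gamma\ge p^*$. In particular, $\gamma_i=p^*$.*

**Proof:** In view of Proposition 3.1, let $\gamma<\gamma'<p^*$. By compactness, for large $\mu$ the polynomial

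$$g:=g_0-\gamma'+\mu\sum_{(k,l)\in E}g_kg_l$$

is positive on $\mathbb K$. As $\mathbb K$ is a nonempty polytope, $\{v\mid Gv\ge0\}$ is the cone over $\{1\}\times\mathbb K$. So Lemma 3.5 applies to the homogenization of $g$, and gives $\sigma g\in\mathcal T_d$.

If $y$ solved $\mathbb S_i(\gamma)$, we would have $L_y(\sigma)\ge c_0>0$, and hence

$$0\le L_y(\sigma g)=L_y\big(\sigma(g_0-\gamma)\big)-(\gamma'-\gamma)L_y(\sigma)<0.\qquad∎$$

The theorem can also be stated for the unmodified relaxations of [8]. Apply them to the quadratic equations

$$v_0^2=\gamma-g_0(x),\qquad v_k^2=g_k(x)\ \ (k=1,\dots,m),\qquad g_k(x)g_l(x)=0\ \ ((k,l)\in E).$$

Replacing each $g_k$ by $v_k^2$, and $\gamma-g_0$ by $v_0^2$, shows that the $x$-moments of a feasible point of $\mathbb Q_{2i}$ solve $\mathbb S_i(\gamma)$. So, for compact $\mathbb K$, the relaxation $\mathbb Q_{d(m+1)}$ of this system is feasible exactly when $\gamma\ge p^*$.

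In [8], a representation of $g_0-p^*$ by weighted sums of squares is read as a global Karush-Kuhn-Tucker condition. Such a representation need not exist. With a multiplier on the criterion, in the manner of Fritz John, it always exists under the assumptions below.

**Theorem 3.7** *Let $E=\emptyset$, let $\mathbb K$ have nonempty interior (it may be unbounded), and let $\gamma\in\mathbb R$. Then $g_0\ge\gamma$ on $\mathbb K$ if and only if*

$$\Big(\sum_{|\alpha|\le d-2}c_\alpha g^\alpha\Big)(g_0-\gamma)\in\mathcal T_d,\qquad d=d(m+1),\tag{18}$$

*for some $c_\alpha\ge0$, not all zero. In particular, $x^*\in\mathbb K$ is a global minimizer if and only if (18) holds with $\gamma=g_0(x^*)$.*

**Proof:** The multiplier in (18) is positive on the interior of $\mathbb K$, which is dense in $\mathbb K$. So (18) is sufficient.

Conversely, let $g_0\ge\gamma$ on $\mathbb K$. The set $\{v\mid Gv\ge0\}$ is the closure of the cone over $\{1\}\times\mathbb K$. So Lemma 3.5 applies to the homogenization of $g_0-\gamma+\varepsilon(1+\|x\|^2)$ for every $\varepsilon>0$. Normalize the multipliers by $\sum_\alpha c_\alpha=1$, and let $\varepsilon\to0$ along a sequence on which they converge. Since $\mathcal T_d$ is closed, (18) follows. ∎

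## 4 Examples

### 4.1 A linear lower bound

Let $n$ be odd, and let $\mathbb K=[0,1]^n$ be described by the $m=2n$ functions $x_a$ and $1-x_a$. Take $E=\emptyset$ and

$$g_0(x)=\Big(\sum_ax_a-\frac n2\Big)^2+\sum_ax_a(1-x_a).$$

The two parts cannot vanish together, so $p^*>0$. Grigoriev [7] constructed a functional $L$ with $L(1)=1$ and the following properties:

- $L$ vanishes on the ideal generated by the $x_a^2-x_a$.
- $L\big(p\,(\sum_ax_a-n/2)\big)=0$ for $\deg p\le n-1$.
- $L(p^2)\ge0$ for $\deg p\le(n-1)/2$.

Modulo that ideal, $g_Jp^2=(g_Jp)^2$. So the moments of $L$ solve $\mathbb S_i(0)$ whenever $4i\le n-1$. Any order valid in Theorem 3.6 must therefore exceed $(m-2)/8$ for these values of $m$.

### 4.2 The multiplier cannot be fixed in advance

Bodirsky, Kummer and Thom [4] proved that for $N\ge5$ the copositive cone is not the projection of the solution set of an LMI. For a fixed nonzero $\sigma$ with nonnegative coefficients, the set $\{A\mid\sigma q_A\in\mathcal C_d\}$ is such a projection, and all its members are copositive. So for $N\ge5$, no single multiplier of any degree works in Theorem 3.4.

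For the same reason, no finite LMI relaxation whose constraints are independent of $g_0$ is exact for all quadratic criteria on a simplex of dimension at least 4. This is why the criterion appears in the constraints of (3).

### 4.3 The test problems of Lasserre

Among the examples in [8], the Floudas-Pardalos Problems 2.2, 2.6 and 2.9 are of the form (1) with compact $\mathbb K$. So is MAX-CUT, although for it the bound of [9] is much better.

Problem 3.4 has a linear criterion and a single quadratic constraint. It is covered by exchanging their roles: $\gamma-g_0\ge0$ joins the linear constraints, and the quadratic constraint generates the cuts. Problem 3.3 has a quadratic criterion and two quadratic constraints, and it is not covered.

## 5 Conclusion

For quadratic programs over polytopes, with or without 0-1 and complementarity constraints, the relaxations (3) are exact at an order polynomial in the number of inequalities and independent of the coefficients. In this respect, continuous variables cost only polynomially more than binary ones.

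The result is structural rather than practical. At that order the relaxations have size $2^{O(m\log m)}$, and we have not tried to optimize the exponent 15. We do not know whether an order linear in $m$ suffices, nor whether a polynomial bound holds for compact programs with arbitrary quadratic constraints.

## References

[1] B. Barak, P.K. Kothari and D. Steurer, *Quantum entanglement, sum of squares, and the log rank conjecture*, Proc. 49th ACM Symposium on Theory of Computing, 2017.

[2] G. Blekherman, J. Gouveia and J. Pfeiffer, *Sums of squares on the hypercube*, Math. Z. **284** (2016).

[3] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638, 2026.

[4] M. Bodirsky, M. Kummer and A. Thom, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312, 2022.

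[5] S. Burer, *On the copositive representation of binary and continuous nonconvex quadratic programs*, Math. Program. **120** (2009).

[6] S.A. Goreinov and E.E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math. **280** (2001).

[7] D. Grigoriev, *Complexity of Positivstellensatz proofs for the knapsack*, Comput. Complexity **10** (2001).

[8] J.B. Lasserre, *Convergent LMI relaxations for nonconvex quadratic programs*, Proc. 39th IEEE Conference on Decision and Control, 2000.

[9] J.B. Lasserre, *An explicit equivalent positive semidefinite program for nonlinear 0-1 programs*, SIAM J. Optim. **12** (2002).

[10] M. Laurent and L.F. Vargas, *Finite convergence of sum-of-squares hierarchies for the stability number of a graph*, SIAM J. Optim. **32** (2022).

[11] M. Laurent and L.F. Vargas, *Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph*, Math. Oper. Res. **48** (2023).

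[12] H. Lombardi, D. Perrucci and M.-F. Roy, *An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem*, Mem. Amer. Math. Soc. **263** (2020).

[13] J. Nie, *Optimality conditions and finite convergence of Lasserre's hierarchy*, Math. Program. **146** (2014).

[14] P.A. Parrilo, *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*, PhD thesis, California Institute of Technology, 2000.

[15] V. Powers and B. Reznick, *A new bound for Pólya's theorem with applications to polynomials positive on polyhedra*, J. Pure Appl. Algebra **164** (2001).

[16] V. Powers and B. Reznick, *A note on mediated simplices*, J. Pure Appl. Algebra **225** (2021).

[17] H.D. Sherali and C.H. Tuncbilek, *A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique*, J. Global Optim. **2** (1992).

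[18] H. Väliaho, *Criteria for copositive matrices*, Linear Algebra Appl. **81** (1986).

[19] L.F. Vargas, *On the hardness of deciding the finite convergence of Lasserre hierarchies*, arXiv:2401.12613, 2024.
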